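\documentclass[amsmath,aps,onecolumn]{revtex4}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Fano Factor Criterion for First Passage Times of Gaussian Processes\\ with Constant Mean and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The first passage time law of a differentiable random process is given by a series containing the joint densities of upcrossings of all orders. We prove that, for Gaussian processes with constant mean and variance, the first two densities already control the survival probability, even where it is exponentially small. Let $\Lambda$ be the mean number of upcrossings up to time $T$, and let $\vartheta$ be the Fano factor of this number. If the threshold lies at least two standard deviations above the mean, the survival probability is at most $\exp[-c\Lambda/(1+\vartheta)]$. If the threshold is high and $\vartheta$ exceeds one only slightly, it equals $\exp[-(1\pm\varepsilon)\Lambda]$, as the Hertz approximation predicts. Both statements are uniform over all covariance functions and over all times longer than a fraction of the mean period. They need no stationarity, no Markov property, and no assumption on the sign or decay of correlations.

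As an application we bound the escape rate of the resonate-and-fire neuron, with white or colored noise, in terms of the Rice frequency and the correlation time of upcrossings. For high thresholds and Fano factors near one, we obtain the first passage time density for a stationary start in the whole time domain. We also obtain two-sided bounds on the survival probability after a reset whose transient stays well below threshold.
\end{abstract}
\maketitle

\section{Introduction}

The first passage time (FPT) of a random process is the moment at which it first exceeds a given threshold. It is the interspike interval of a model neuron, the lifetime of a metastable state, or the time to failure of a vibrating structure. For a process with differentiable trajectories, the FPT is the waiting time for the first upcrossing of the threshold. Its distribution can then be written as the Wiener--Rice series, whose $p$th term contains the joint density $n_p$ of $p$ upcrossings \cite{Rice,Strat,AW}.

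In practice only the first few $n_p$ can be computed, and the truncated series is useless at long times. In their study of resonate-and-fire neurons \cite{Izh}, Verechtchaguina, Sokolov, and Schimansky-Geier \cite{VSS} therefore summed the series by decoupling. The Hertz approximation keeps $n_1$ and treats the upcrossings as independent. The Stratonovich approximation also keeps $n_2$. Their simulations showed that these closures can work in the whole time domain, and $n_2$ supplied their estimate of the error in the Hertz escape rate. Closures of this kind remain in use \cite{Schwalger}. They presuppose that weak \textit{pair} correlations make all higher correlations harmless. For a general point process this is false. Chebyshev's inequality gives only an algebraic bound for the probability of no event, and two moments say nothing about its exponential decay.

The rigorous results for Gaussian processes that we know of do not close this gap. The classical Poisson limit theorems \cite{LLR,Piterbarg,KR} concern a fixed process with decaying correlations. Their errors are additive, so they do not reach the far tail of the FPT distribution. Feldheim, Feldheim, and Mukherjee \cite{FFM} proved that an exponential decay rate exists for a wide class of stationary processes, but their theorem does not give its value. The multiplicative comparison inequality of Li and Shao \cite{LS} requires nonnegative correlations, which excludes resonant systems. Paouris and Valettas \cite{PV} bound the lower tail of a \textit{convex} Gaussian functional through its variance, but the number of upcrossings is neither convex nor monotone. The closest analogue of what is needed is Janson's inequality \cite{Janson}, which relies on independent underlying variables and a dependency graph.

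In the present work we prove such an inequality for upcrossings, with the variance of their number in place of any independence assumption. For Gaussian processes with constant mean and variance, a threshold two standard deviations above the mean suffices for an exponential bound on survival in terms of $n_1$ and $n_2$. At high thresholds, a Fano factor near one forces the Hertz exponent to be correct. The constants do not depend on the process, so its damping, bandwidth and dimension may all vary with the threshold. We first state the results and derive two exact inequalities for the survival probability. We then analyze the variance of the crossing count, treat weakly correlated upcrossings, and turn to the resonate-and-fire model.

\section{Upcrossings and the survival probability}

Let $x(t)$ be a Gaussian process with continuously differentiable trajectories and $\Var x(t)>0$ for $t>0$. Let $N$ be the number of upcrossings of the level $x_b$ in $[0,T]$. Its mean, which we assume finite, and its Fano factor are
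\begin{equation}
\Lambda(T)=\E N=\int_0^T n_1(t)\,dt,\qquad \vartheta(T)=\frac{\Var N}{\Lambda(T)}.
\end{equation}
If the pairs $(x(t),x(t'))$, $t\ne t'$, are nondegenerate, then
\begin{equation}\label{E:Fano}
\vartheta(T)=1+\frac1{\Lambda(T)}\int_0^T\!\!\int_0^T[n_2(t,t')-n_1(t)n_1(t')]\,dt\,dt'.
\end{equation}
Exact expressions for the stationary case are studied in \cite{RMHM}. We write the survival probability as
\begin{equation}
\Prob\{x(t)\le x_b\text{ for }0\le t\le T\}=e^{-S(T)}.
\end{equation}
The FPT density is $\mathcal F(T)=S'(T)e^{-S(T)}$, and the Hertz approximation is $S\approx\Lambda$.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive constants, which are absolute unless they carry subscripts.

The first result says that the Hertz approximation cannot appreciably underestimate $S$ when the threshold is rarely exceeded. The mean and variance may depend on time.

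\begin{theorem}\label{T:upper}
There is an absolute $q_0>0$ such that, if $q=\sup_{t\le T}\Prob\{x(t)>x_b\}\le q_0$, then
\begin{equation}\label{E:upper}
S(T)\le\bigl[1+C\sqrt q\,\ln(1/q)\bigr]\bigl[\Lambda(T)+\Prob\{x(0)>x_b\}\bigr].
\end{equation}
\end{theorem}

Our main results go in the opposite direction. We call $x$ \textit{standard} if it has constant mean, constant variance $\sigma^2$, and $\Var\dot x(t)>0$ for all $t$. Its covariance is otherwise arbitrary. For a standard process put
\begin{equation}
u=\frac{x_b-\E x}{\sigma},\qquad
\ell=\frac1\sigma\int_0^T\sqrt{\Var\dot x(t)}\,dt,\qquad
n=\frac{e^{-u^2/2}}{2\pi}.
\end{equation}
Rice's formula gives $\Lambda=n\ell$. One mean period of oscillation corresponds to $\ell=2\pi$. We assume $\ell\ge1$, so that the probability $\bar\Phi(u)$ of starting above the threshold is at most $C\Lambda/u$. Theorem \ref{T:upper} then gives
\begin{equation}\label{E:upperstd}
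S\le(1+C/u)\Lambda\qquad\text{for }u\ge u_0,
\end{equation}
with an absolute constant $u_0\ge2$.

\begin{theorem}\label{T:second}
For every standard process with $u\ge2$ and $\ell\ge1$,
\begin{equation}\label{E:second}
S(T)\ge\frac{c\,\Lambda(T)}{1+\vartheta(T)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{T:Hertz}
For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that every standard process with $u\ge1/\delta$, $\ell\ge1$ and $\vartheta(T)\le1+\delta$ satisfies
\begin{equation}
(1-\varepsilon)\Lambda(T)\le S(T)\le(1+\varepsilon)\Lambda(T).
\end{equation}
\end{theorem}

There is no upper restriction on $T$. The hypothesis of Theorem \ref{T:Hertz} involves one threshold and one time interval, and the integral in Eq.~(\ref{E:Fano}) is taken with its sign.

The order $\Lambda/\vartheta$ in Eq.~(\ref{E:second}) cannot be improved. Observe $x=\xi_1\cos t+\xi_2\sin t$, with independent standard normal $\xi_1,\xi_2$, for $m$ periods. With $p=e^{-u^2/2}$ one has $\Lambda=mp$, $\vartheta=m(1-p)$ and $S=-\ln(1-p)$.

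For a standard process we pass to the centered, unit variance process $X(s)$, $0\le s\le\ell$, with time changed so that $\Var X'(s)=1$. This changes neither $N$ nor $S$. We write $e(s)$ for $X(s)$ regarded as a vector in $L^2$. It traces a $C^1$ curve of unit speed on the unit sphere. The covariance is $r(s,t)=\langle e(s),e(t)\rangle$, with partial derivatives $r_s,r_t,r_{st}$. The variables $X(s)$ and $X'(s)$ are independent. We use the Rice formulas of first and second order for Gaussian $C^1$ processes, including their weighted forms, as given in Chapters 3 and 6 of \cite{AW}.

\section{Exact inequalities for the survival probability}

In this section $Z$ is a standard Gaussian vector in $\mathbb R^d$.

\subsection{Upper bound for $S$}

We use the following extension of Royen's correlation inequality \cite{Royen}, due to Nakamura and Tsuji (\cite{NT}, Theorem 2.4 and Lemma 2.6). If $f_1,\dots,f_m$ are log-concave, $0<\E f_i(Z)<\infty$ and $\E[Zf_i(Z)]=0$, then
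\begin{equation}\label{E:NT}
\E\prod_i f_i(Z)\ge\prod_i\E f_i(Z).
\end{equation}
We center indicator functions by exponential tilts. This device appears in Mulgund's work \cite{Mulgund}, and a tilted form of Eq.~(\ref{E:NT}) is given in \cite{tilted}. Theorem \ref{T:upper} is a fairly direct consequence of these ideas.

\begin{lemma}\label{L:sets}
Let $B_1,\dots,B_m$ be closed convex sets with $p_i=\Prob\{Z\notin B_i\}\le\bar\Phi(1)$. Then
\[
-\ln\Prob\Bigl\{Z\in\bigcap_iB_i\Bigr\}\le\sum_i\bigl[p_i+Cp_i^2\ln(1/p_i)\bigr].
\]
\end{lemma}

\textit{Proof.} Define
\[
L_i(b)=\ln\E[e^{\langle b,Z\rangle};Z\in B_i],\qquad
\psi_i(h)=\sup_b[\langle b,h\rangle-L_i(b)]-\tfrac12|h|^2.
\]
The choice $b=h$ shows that $\psi_i\ge0$. For $h$ in the interior of $B_i$, the supremum is attained at the unique $b_i$ with $\nabla L_i(b_i)=h$, and $\nabla\psi_i(h)=b_i-h$. Since hyperplanes have probability zero, $\psi_i$ tends to infinity at the boundary of $B_i$. The origin is interior to every $B_i$, because $p_i<1/2$.

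Hence $\Psi(h)=|h|^2/2+\sum_i\psi_i(h)$ has an interior minimizer $h$, at which $\sum_i(b_i-h)=-h$. The functions $f_i(z)=\one_{B_i}(z+h)e^{\langle b_i-h,z\rangle}$ are log-concave and centered. A shift of variables gives
\[
\E f_i(Z)=e^{-\psi_i(h)},\qquad
\E\prod_if_i(Z)=e^{|h|^2/2}\,\Prob\Bigl\{Z\in\bigcap_iB_i\Bigr\}.
\]
By Eq.~(\ref{E:NT}), the quantity to be bounded is at most $\Psi(h)\le\Psi(0)=-\sum_i\inf_bL_i(b)$.

Let $0<p_i=\bar\Phi(w)$, so that $w\ge1$. Among sets of probability $1-p_i$, a half-space minimizes the integral of $e^{\langle b,z\rangle}$. Thus $L_i(b)\ge f(|b|)$, where $f(t)=t^2/2+\ln\Phi(w-t)$. The function $f$ is convex and $f'(w)>0$. On $[0,w]$ we have $f''\ge c$, because $f''(t)$ is the variance of a standard normal variable conditioned to lie below $w-t\ge0$. Therefore
\[
\inf_{t\ge0} f(t)\ge f(0)-Cf'(0)^2\ge-p_i-Cp_i^2\ln(1/p_i).\qquad\square
\]

\textit{Proof of Theorem \ref{T:upper}.} Divide $[0,T]$ into intervals on which $n_1$ has integral $\sqrt q$, allowing a smaller integral on the last one. If $x$ exceeds $x_b$ on an interval, then it does so at the left end or it has an upcrossing there. The probabilities $p_i$ of these exceedances therefore satisfy
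\[
p_i\le2\sqrt q,\qquad \sum_ip_i\le\Prob\{x(0)>x_b\}+(1+\sqrt q)\Lambda .
\]
On a finite set of times, staying below $x_b$ is a convex constraint on $Z$. Apply Lemma \ref{L:sets} and let the set of times increase to a dense set. $\square$

\subsection{Lower bound for $S$}

The next inequality is our main instrument. Its proof begins with the entropy identity of Gaussian mass transport, used in \cite{Talagrand,Cordero}. We test this identity against a matrix field for which integration by parts leaves only the threshold constraints.

\begin{lemma}\label{L:transport}
Let $e_k\perp\tilde e_k$ be unit vectors, $k=1,\dots,m$, and put $X_k=\langle e_k,Z\rangle$. Let $\chi_k\ge0$ be a bounded function of $\langle\tilde e_k,Z\rangle$ with mean one. For $\beta_k\ge0$ and $u_*>u$ define
\[
w_k=\beta_k\chi_k\frac{\Phi(X_k)}{\varphi(X_k)}\one\{X_k\le u_*\},\qquad
A=\sum_kw_k\,e_k\otimes e_k,\qquad b=\sum_k\beta_k\chi_ke_k .
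\]
Then
\begin{equation}\label{E:logdet}
-\ln\Prob\{X_k\le u\text{ for all }k\}\ge(u_*-u)\sum_k\beta_k-\tfrac12\E|b|^2-\E\bigl[\tr A-\ln\det(I+A)\bigr].
\end{equation}
\end{lemma}

\textit{Proof.} Let $B=\{z:\langle e_k,z\rangle\le u\text{ for all }k\}$. We may assume that $P=\Prob\{Z\in B\}>0$. By Brenier's theorem \cite{Brenier}, the gradient $\mathcal T$ of some convex function maps the law of $Z$ to its law conditioned on $B$. Since $B$ is convex, Caffarelli's theorem \cite{Caffarelli} says that $\mathcal T$ is 1-Lipschitz. The change of variables formula
\[
Pe^{-|z|^2/2}=e^{-|\mathcal T(z)|^2/2}\det\nabla\mathcal T(z)
\]
holds almost everywhere \cite{McCann}. Put $v(z)=z-\mathcal T(z)$ and $J=\nabla v$. Then $I-J$ is symmetric and positive definite almost everywhere. Taking logarithms and using $\E\langle Z,v\rangle=\E\tr J$, we get
\[
-\ln P=\E\bigl[\tfrac12|v|^2-\tr J-\ln\det(I-J)\bigr].
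\]
We have $|v|^2/2\ge\langle b,v\rangle-|b|^2/2$. The inequality $\ln\lambda\le\lambda-1$, applied to the positive eigenvalues of $(I+A)(I-J)$, gives
\[
-\tr J-\ln\det(I-J)\ge\tr(AJ)-\tr A+\ln\det(I+A).
\]
It remains to show that $\E[\langle b,v\rangle+\tr(AJ)]\ge(u_*-u)\sum_k\beta_k$.

In the $k$th term, condition on the part of $Z$ orthogonal to $e_k$. This fixes $\chi_k$. Write $\langle e_k,v\rangle=f(X_k)$. The function $f$ is Lipschitz, $f'=\langle e_k,Je_k\rangle$ almost everywhere, and $f(x)\ge x-u$ because $\mathcal T$ takes values in $B$. The conditional expectation of the $k$th term is $\beta_k\chi_k$ times
\[
\int_{-\infty}^\infty f\varphi\,dx+\int_{-\infty}^{u_*}f'\Phi\,dx
=f(u_*)\Phi(u_*)+\int_{u_*}^\infty f\varphi\,dx\ \ge\ u_*-u.\qquad\square
\]

To estimate the determinant, add the terms of $A$ in order. Let $A_k$ be the $k$th partial sum, and let $M_k=\langle e_k,A_{k-1}e_k\rangle$. Since $\langle e_k,(I+A_{k-1})^{-1}e_k\rangle\ge1/(1+M_k)$, the formula for a rank one update gives
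\[
\tr A-\ln\det(I+A)\le\sum_k\Bigl[w_k-\ln\Bigl(1+\frac{w_k}{1+M_k}\Bigr)\Bigr]
\le\sum_k\Bigl[\frac{w_kM_k}{1+M_k}+\frac{w_k^2}2\Bigr].
\]

We now apply this to a standard process. Fix $L,z>0$. Let $\chi$ be either the constant 1 or the indicator of $[-\eta,\eta]$ divided by its Gaussian measure. Put $u_*=u+L/u$ and
\begin{equation}\label{E:weights}
\alpha(x)=un\frac{\Phi(x)}{\varphi(x)}\one\{x\le u_*\},\qquad
w_s=z\,\alpha(X(s))\,\chi(X'(s)),\qquad
M_s=\int_0^sw_t\,r(s,t)^2dt.
\end{equation}
Use Lemma \ref{L:transport} on a grid of mesh $h$, with $e_k=e(kh)$, $\tilde e_k=e'(kh)$ and $\beta_k=zunh$. The function $w_s$ is bounded, and almost surely it is continuous at almost every $s$. Hence the Riemann sums converge boundedly as $h\to0$, and $\sum_kw_k^2\to0$. We obtain
\begin{equation}\label{E:master}
S\ge zL\Lambda-\frac{z^2u^2n^2}2\iint r\,\E[\chi(X'(s))\chi(X'(t))]\,ds\,dt
-\E\int_0^\ell\frac{w_sM_s}{1+M_s}\,ds.
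\end{equation}
Double integrals are over $[0,\ell]^2$ unless a restriction is shown.

\section{Variance of the number of crossings}

We now bound the negative terms of Eq.~(\ref{E:master}) by the variance of the count. In this section $u\ge2$, $\ell\ge1$ and $\Var N<\infty$. Theorem \ref{T:second} is trivial when the variance is infinite.

Let $\tilde N$ be half the total number of crossings of $u$, upward and downward. Its mean is $\Lambda$. Since $2(\tilde N-N)=\one\{X(0)>u\}-\one\{X(\ell)>u\}$,
\begin{equation}\label{E:NN}
\E(\tilde N-N)^2\le C\Lambda/u.
\end{equation}
Write $\Var\tilde N=\sum_{j\ge1}V_j$, where $V_j$ is the variance of the component in the $j$th Wiener chaos. By the weighted Rice formula, these components are found by expanding $\frac12\delta(X-u)|X'|$ in Hermite polynomials and integrating over $s$ (see \cite{Kratz} for a review). The first two are
\[
nu\int X\,ds,\qquad \frac n2\int\bigl[(u^2-1)(X^2-1)+X'^2-1\bigr]ds.
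\]
With the abbreviations $a=u^2r$ and $\mathcal E=a^2+u^2(r_s^2+r_t^2)$, it follows that
\begin{equation}\label{E:chaos}
V_1=n^2\iint a,\qquad
V_2=\frac{n^2}2\iint\bigl[(u^2-1)^2r^2+(u^2-1)(r_s^2+r_t^2)+r_{st}^2\bigr]\ge cn^2\iint(\mathcal E+r_{st}^2).
\end{equation}

\subsection{Pair density}

The variance is an integral of a function that changes sign. We show that this function becomes almost nonnegative once the first chaos is subtracted. Cancellations therefore cannot hide strong correlations.

\begin{lemma}\label{L:product}
Let $U_1,U_2$ be jointly Gaussian, with arbitrary means and standard deviations $\sigma_1,\sigma_2$. Then
\[
\E|U_1U_2|\ge\frac2\pi\sigma_1\sigma_2,\qquad
\E|U_1U_2|\ge c\,(\E U_1^2\;\E U_2^2)^{1/2}.
\]
\end{lemma}

\textit{Proof.} For the first bound we may take $\sigma_1=\sigma_2=1$. Write $U_{1,2}=m_{1,2}+pZ_1\pm p'Z_2$, with $p^2+p'^2=1$ and independent standard normal $Z_1,Z_2$. The symmetry $Z\to-Z$ and the triangle inequality allow us to drop the linear terms of $U_1U_2$. What remains is $(Z_1^2-Z_2^2)/2$ plus a function symmetric in $Z_1,Z_2$. Exchanging $Z_1$ and $Z_2$ allows us to drop that function too. Finally, $\E|Z_1^2-Z_2^2|/2=2/\pi$.

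The second bound follows from Jensen's inequality, because $\E\ln|U|\ge\frac12\ln\E U^2-C$ for every nonzero Gaussian variable $U$. $\square$

For $0<\rho\le1$ let $X^\rho=\rho X+\sqrt{1-\rho^2}\,\hat X$, where $\hat X$ is an independent copy of $X$. Let $n^2\Gamma_\rho(s,t)$ be the Rice density for a crossing of $X$ at $s$ and a crossing of $X^\rho$ at $t$, each counted with weight $1/2$. It is defined where $|\rho r|<1$. Elsewhere we set $\Gamma_\rho=0$, which can only underestimate the number of pairs.

We need two comparison kernels. For $r<0$ put $H(r)=a^2$ and $H_0(r)=\min(1,a^2)$. For $r\ge0$ put
\begin{align*}
H(r)&=\min(1,a^2)\,e^{a/(1+r)}\min\bigl\{u,\ (1-r)^{-1/2}\bigr\},\\
H_0(r)&=\min(1,a^2)\,e^{a/(1+r)}\min\bigl\{u^2\sqrt{1-r},\ (1-r)^{-1/2}\bigr\}.
\end{align*}
The two kernels coincide for $0\le r\le1-u^{-2}$.

\begin{lemma}\label{L:pair}
For all $s,t$ and $0<\rho\le1$,
\begin{equation}\label{E:pair}
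\Gamma_\rho-1-\rho a\ \ge\ cH_0(\rho r)-\frac{C}{\ln u}\,\mathcal E.
\end{equation}
\end{lemma}

\textit{Proof.} We give the argument for $\rho=1$. In general one multiplies $r,r_s,r_t,r_{st}$ by $\rho$, which only decreases $\mathcal E$. For $|r|<1$,
\[
\Gamma_1=\frac\pi2\,\mu(r)\,\E|U_1U_2|,\qquad \mu(r)=\frac{e^{a/(1+r)}}{\sqrt{1-r^2}},
\]
where $(U_1,U_2)$ has the law of $(X'(s),X'(t))$ given $X(s)=X(t)=u$. Gaussian regression gives $\E U_1=ur_s/(1+r)$ and $\sigma_1^2=1-r_s^2/(1-r^2)$. Hence
\[
\E U_1^2=\sigma_1^2+(1-\sigma_1^2)\,u^2\frac{1-r}{1+r},
\]
and likewise for $U_2$. Lemma \ref{L:product} yields
\begin{equation}\label{E:twobounds}
\Gamma_1\ge\mu(r)\sigma_1\sigma_2,\qquad
\Gamma_1\ge c\,\mu(r)\min\{1,u^2(1-r)\}.
\end{equation}
There are three cases.

If $a<-2$, then $\Gamma_1-1-a\ge1=H_0$.

If $a>\ln u$, the second bound gives $\Gamma_1\ge cH_0$, and this also holds at $r=1$. In this range $1+a\le Ca^2/\ln u$.

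If $-2\le a\le\ln u$, then $|r|\le1/2$, $\mu(r)\ge e^{a-2a^2/u^2}$ and $\sigma_1\sigma_2\ge1-2r_s^2-2r_t^2$. The first bound gives $\Gamma_1\ge e^a(1-2\mathcal E/u^2)\ge e^a-2\mathcal E/u$. In this range $e^a-1-a\ge cH_0$. $\square$

By Mehler's formula, the covariance of the counts of $X$ and $X^\rho$ is
\[
n^2\iint(\Gamma_\rho-1)=\sum_{j\ge1}\rho^jV_j\le\Var\tilde N\qquad(\rho<1).
\]
Take $\rho=1-u^{-2}$. For $r\ge0$ we have $u^{-2}\le1-\rho r\le1-r+u^{-2}$, and replacing $r$ by $\rho r$ changes the exponent in $H$ by at most one. Thus $H_0(\rho r)\ge cH(r)$ for $r\ge0$. Integrate Eq.~(\ref{E:pair}), and use Eq.~(\ref{E:chaos}) both for the error term and for the pairs with $r<0$. The result is
\begin{equation}\label{E:Hbound}
n^2\iint H(r)\le C\Var\tilde N.
\end{equation}

\subsection{Exponential bound}

\begin{lemma}\label{L:kernel}
For all $s,t$ we have $r^2\,\E[\alpha(X(s))\alpha(X(t))]\le C_L\,n^2H(r)$.
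\end{lemma}

\textit{Proof.} The function $\bar\alpha(x)=\alpha(\min(x,u_*))$ is nondecreasing and dominates $\alpha$. Its mean is at most $un(u_*+2)$. For $r\le0$, nondecreasing functions of $X(s)$ and $X(t)$ are nonpositively correlated. The expectation is then at most $C_Lu^4n^2$, as required.

For $1\le x\le u_*$,
\begin{equation}\label{E:alpha2}
\E[\alpha(X)^2;X\le x]=u^2n^2\int_{-\infty}^x\frac{\Phi^2}{\varphi}\le Cu^2n^2\,\frac{e^{x^2/2}}x .
\end{equation}
With $x=u_*$, this and the Cauchy--Schwarz inequality settle the case $r>1-u^{-2}$, where $H\ge cue^{u^2/2}$.

Let $0<r\le1-u^{-2}$. On the event $X(s)+X(t)<0$, one factor is at most $\alpha(0)\le2un$. After multiplication by $r^2$, this event contributes at most $C_Lr^2u^3n^2\le C_Ln^2H$.

On the complementary event, use the half-sum $p\ge0$ and the half-difference $p'$ of the two variables. Their joint density divided by the product of the marginal densities is
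\[
(1-r^2)^{-1/2}\exp\Bigl[\frac{rp^2}{1+r}-\frac{rp'^2}{1-r}\Bigr],
\]
and the integrand vanishes unless $|p'|\le u_*-p$. Since $u_*^2-p^2\ge u_*(u_*-p)$, the contribution is at most
\[
\frac{4r^2u^2n^2}{\sqrt{1-r^2}}\int_0^{u_*}(u_*-p)\,e^{rp^2/(1+r)}dp
\le C_Lr^2u^2n^2\mu(r)\min\{u^2,(ru)^{-2}\}\le C_Ln^2H.\qquad\square
\]

\textit{Proof of Theorem \ref{T:second}.} In Eq.~(\ref{E:master}) take $\chi=1$ and $L=1$, and use $M_s/(1+M_s)\le M_s$. The first negative term is $z^2V_1/2$. By Lemma \ref{L:kernel} and Eq.~(\ref{E:Hbound}),
\[
S\ge z\Lambda-Cz^2\Var\tilde N.
\]
By Eq.~(\ref{E:NN}), $\Var\tilde N\le C(1+\vartheta)\Lambda$. Optimizing over $z$ gives Eq.~(\ref{E:second}). $\square$

\section{Weakly correlated upcrossings}

In this section we prove Theorem \ref{T:Hertz}. Its upper bound is Eq.~(\ref{E:upperstd}). For the lower bound, consider any sequence of standard processes and intervals with
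\[
u\to\infty,\qquad \ell\ge1,\qquad \limsup\vartheta\le1.
\]
It suffices to show that $\liminf S/\Lambda\ge1$. All limits below are along this sequence. By Eq.~(\ref{E:NN}), $\Var\tilde N\le(1+o(1))\Lambda$.

We first show that distant times interact weakly. We then show that, on the scale $1/u$, the curve $e(s)$ is mostly straight and rarely comes back to places it has visited. This allows us to evaluate Eq.~(\ref{E:master}) with the sharp constant.

\subsection{Distant times}

Let $1\le K\le2u$. Divide $[0,\ell]$ into cells with lengths between $K/2u$ and $K/u$. Let $\tilde N_i$ be half the number of crossings in cell $i$. Then
\[
\tilde N_i^2=\tilde N_i+\tilde N_i(\tilde N_i-1)_+-\tfrac14\one\{\tilde N_i=\tfrac12\}.
\]
A cell with exactly one crossing has an endpoint above $u$. The last term, summed over the cells, therefore has mean at most $C\Lambda/K$. Moreover,
\[
\Var\tilde N\ge\sum_i\E\tilde N_i^2+V_1+n^2\iint_{\text{different cells}}(\Gamma_1-1-a)-n^2\iint_{\text{same cell}}(1+a).
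\]
The last term is $O(n^2u^2\ell)=o(\Lambda)$. Lemma \ref{L:pair} and Eq.~(\ref{E:chaos}) now give
\begin{equation}\label{E:budget}
\sum_i\E\,\tilde N_i(\tilde N_i-1)_++V_1+cn^2\iint_{|s-t|>K/u}H_0(r)\le\Bigl(\frac CK+o(1)\Bigr)\Lambda.
\end{equation}
All three terms on the left are nonnegative. For $K=2u$ each of them is $o(\Lambda)$.

We claim that
\begin{equation}\label{E:asmall}
n^2\iint a^2=o(\Lambda).
\end{equation}
The kernel $r^3$ is positive semidefinite, so $\iint|a|^3\le2\iint a_+^3$. Hence $\iint a^2\le\iint[\min(1,a^2)+2a_+^3]$. The last integrand is at most $CH_0$ for $r\le1-u^{-2}$, and it is $o(1)H$ for larger $r$. For the pairs with $|s-t|>2$, use Eqs.~(\ref{E:budget}) and (\ref{E:Hbound}). The remaining pairs contribute $O(n^2u^6\ell)=o(\Lambda)$. This proves the claim.

The covariance of $\chi(X'(s))$ and $\chi(X'(t))$ is at most $C_\eta|r_{st}|$ in absolute value, by the Hermite expansion. Equations (\ref{E:chaos}) and (\ref{E:asmall}) and the Cauchy--Schwarz inequality therefore give
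\begin{equation}\label{E:bsmall}
u^2n^2\iint r\,\E[\chi(X'(s))\chi(X'(t))]\le V_1+C_\eta n^2\iint|a\,r_{st}|=o(\Lambda).
\end{equation}

\subsection{Shape of an excursion}

From now on, $s$ is drawn uniformly from $[0,\ell]$, independently of the process. For fixed $K$, the points within $K/u$ of a cell boundary have vanishing probability when the cells have length between 1 and 2. We ignore such points. Let $g(s,t)=\arccos r(s,t)\le|s-t|$ be the distance on the sphere.

\begin{lemma}\label{L:straight}
For every fixed $K$,
\begin{equation}\label{E:straight}
\int_{-K}^K|e'(s+\tau/u)-e'(s)|^2\,d\tau\to0\quad\text{in probability}.
\end{equation}
\end{lemma}

\textit{Proof.} Use cells of length between 1 and 2. Fix $0<\tau\le K$ and put $t=s-\tau/u$. Count the upcrossings $s$ for which $t$ lies in the same cell and $X(t)>u$. A cell containing one of them either has at least three crossings or starts above $u$. Their number in cell $i$ is thus at most $4\tilde N_i(\tilde N_i-1)_+$ plus the indicator that the cell starts above $u$. By Eq.~(\ref{E:budget}), their mean total number is $o(\Lambda)$, uniformly in $\tau$.

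We compute the same mean by Rice's formula. The pairs with $g(s,t)=0$ have measure zero, since $|e'|=1$. For the other pairs put
\[
\zeta=\partial_sg(s,t)=-\frac{r_s}{\sqrt{1-r^2}}\in[-1,1].
\]
Given an upcrossing at $s$, the slope $\xi$ has the Rayleigh distribution, and
\[
X(t)=ru+\sqrt{1-r^2}\,\bigl(-\zeta\xi+\sqrt{1-\zeta^2}\,Z_1\bigr)
\]
with an independent standard normal $Z_1$. Thus $X(t)>u$ exactly when the bracket exceeds $u\tan(g/2)$, which is at most $K$ for large $u$. The probability that the bracket exceeds $K$ is a continuous function of $\zeta$, and it is positive on $[-1,1)$. Consequently the mean of $1-\zeta$ over $s$ and $\tau$ tends to zero.

Integrating $\zeta=\partial_sg$ shows that the mean over $t$ of $K-ug(t+K/u,t)$ tends to zero. The same is true with $g$ replaced by the chord $2\sin(g/2)$. Now
\[
\int_0^K\!\!\int_0^K|e'(t+\tau/u)-e'(t+\tau'/u)|^2d\tau\,d\tau'=2\bigl[K^2-u^2|e(t+K/u)-e(t)|^2\bigr].
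\]
Averaging this identity over $t$, with $2K$ in place of $K$, proves Eq.~(\ref{E:straight}). $\square$

Fix $K\ge2$, and call $t$ \textit{close} to $s$ if $g(s,t)\le K/u$. Let $D_s$ be $u$ times the measure of the set of close times. Let $D_s^*$ be the part of $D_s$ that comes from $|t-s|>2K/u$.

\begin{lemma}\label{L:return}
For large $u$ we have $\int_0^\ell D_s\,ds\le C_K\ell$. Moreover, $D_s^*\to0$ in probability.
\end{lemma}

\textit{Proof.} Close pairs have $H\ge c_Ku/n$, so the first statement follows from Eq.~(\ref{E:Hbound}).

Fix $K'>4K+4$. Call $s$ good if $|ug(s,s+\tau/u)-|\tau||<1$ for all $|\tau|\le K'$. By Lemma \ref{L:straight}, $s$ is good with probability tending to one. For good $s$, every $t$ counted in $D_s^*$ satisfies $|t-s|>K'/u$. For such $t$, and for $s'=s+\tau/u$ with $2K+1\le\tau\le2K+2$, the triangle inequality gives
\[
K\le ug(s',t)\le3K+2,\qquad |s'-t|>K'/2u.
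\]
The first pair of bounds implies $H_0(r(s',t))\ge c_Ku/n$. Average over $\tau$, integrate over $s$ and $t$, and use Eq.~(\ref{E:budget}):
\[
\int_{\text{good}}D_s^*\,ds\le C_Kn\iint_{|s'-t|>K'/2u}H_0\le C_K\Bigl(\frac1{K'}+o(1)\Bigr)\ell.
\]
Since $K'$ is arbitrarily large, the second statement follows. $\square$

\subsection{The Hertz exponent}

In Eq.~(\ref{E:master}) take $z=1$, and let $\chi$ be the normalized indicator of $[-\eta,\eta]$. This choice places the weight near the tops of the excursions. Let $m_s$ be the integral of $w_t$ over the close times $t<s$. Then
\[
\frac{M_s}{1+M_s}\le\frac{m_s}{1+m_s}+\int_{t\text{ not close}}w_t\,r(s,t)^2dt.
\]
Pairs that are not close have $|s-t|>K/u$ and $1-r\ge u^{-2}$. For them $H\le H_0+a^2$. Lemma \ref{L:kernel} and Eqs.~(\ref{E:budget})--(\ref{E:bsmall}) thus reduce Eq.~(\ref{E:master}) to
\begin{equation}\label{E:reduced}
\frac S\Lambda\ge L-\frac1\Lambda\,\E\int_0^\ell\frac{w_sm_s}{1+m_s}\,ds-\frac{C_{L,\eta}}K-o(1).
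\end{equation}

Write $X(s)=u+y/u$, and fix $Y>0$. By Eq.~(\ref{E:alpha2}) and the Cauchy--Schwarz inequality, for large $u$ and all $t$,
\[
\E[w_sw_t;\ y<-Y]\le C_{L,\eta}\,un\,e^{-Y/2}.
\]
By Lemma \ref{L:return}, the range $y<-Y$ contributes at most $C_{K,L,\eta}e^{-Y/2}$ to the integral term of Eq.~(\ref{E:reduced}). Since $\alpha\varphi\le un$, the remaining range contributes at most
\begin{equation}\label{E:local}
\int_{-Y}^Ldy\ \frac1\ell\int_0^\ell ds\ \E\Bigl[\chi(\xi)\frac{m_s}{1+m_s}\,\Big|\,X(s)=u+\frac yu\Bigr],
\end{equation}
where $\xi=X'(s)$ is now a standard normal variable.

The conditioned process can be realized as
\[
X^y(t)=X(t)+[u+y/u-X(s)]\,r(s,t),
\]
which has the same slope $\xi$ at $s$. At $t=s+\tau/u$,
\[
ur_t=-\int_0^\tau\langle e'(t),e'(s+\tau'/u)\rangle\,d\tau'.
\]
By Lemma \ref{L:straight}, $(X^y)'(s+\tau/u)-(\xi-\tau)$ tends to zero in $L^2[-2K,2K]$, in probability. Integration shows that
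\[
u[X^y(s+\tau/u)-u]-(y+\xi\tau-\tau^2/2)\to0
\]
uniformly on this interval, in probability.

For bounded $y'$ we have $\alpha(u+y'/u)\le(1+o(1))\,ue^{y'}/\sqrt{2\pi}$. Also $w_t\le C_{L,\eta}u$ everywhere, so close times outside the window add at most $C_{L,\eta}D_s^*$ to $m_s$. Up to a term that tends to zero in probability, $m_s$ is therefore at most
\[
\int_{-2K}^0\frac{e^{y+\xi\tau-\tau^2/2}}{\sqrt{2\pi}}\,\chi(\xi-\tau)\,d\tau\le e^{y+\xi^2/2}\,U,\qquad
U=\int_\xi^\infty\chi(v)\varphi(v)\,dv.
\]
Under the weight $\chi(\xi)$, the variable $U$ is uniform on $[0,1]$ and $|\xi|\le\eta$. The integrand in Eq.~(\ref{E:local}) is bounded, so the upper limit of that expression is at most
\[
\E\Bigl[\chi(\xi)\int_{-\infty}^L\frac{e^{y+\xi^2/2}U}{1+e^{y+\xi^2/2}U}\,dy\Bigr]
=\E\bigl[\chi(\xi)\ln(1+e^{L+\xi^2/2}U)\bigr]
\le L+\frac{\eta^2}2+\int_0^1\ln(v+e^{-L})\,dv.
\]
Insert this in Eq.~(\ref{E:reduced}). Let $Y\to\infty$ and then $K\to\infty$. We obtain
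\[
\liminf\frac S\Lambda\ge-\int_0^1\ln(v+e^{-L})\,dv-\frac{\eta^2}2.
\]
The right side tends to 1 as $L\to\infty$ and $\eta\to0$. This proves Theorem \ref{T:Hertz}. $\square$

\section{Resonate-and-fire neuron with white or colored noise}

The model of \cite{VSS} is
\begin{equation}\label{E:model}
\ddot x+\gamma\dot x+\omega_0^2x=\text{noise},
\end{equation}
with $\gamma,\omega_0>0$ and with white or Ornstein--Uhlenbeck noise. Its stationary solution is a standard process for all parameter values.

\subsection{Stationary start}

Let $x$ be any stationary standard process with nondegenerate pairs. Let $n_0$ be its Rice frequency, and let $R(t)=1-n_2(0,t)/n_0^2$ be the correlation coefficient of upcrossings. Equation (\ref{E:Fano}) becomes
\begin{equation}
\vartheta(T)=1-2n_0\int_0^T(1-t/T)R(t)\,dt.
\end{equation}
If $R$ is integrable, then $\vartheta(T)\to1-n_0\tau_{cor}$, where $\tau_{cor}=\int_{-\infty}^\infty R\,dt$ is the correlation time used in \cite{VSS}. The condition $\vartheta(T)\le1+\delta$ holds for all $T$ whenever $2n_0\int_0^\infty\max(-R,0)\,dt\le\delta$.

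\begin{corollary}
Suppose that $R$ is integrable and $u\ge u_0$. Every limit point $\kappa$ of $S(T)/T$ as $T\to\infty$ satisfies
\begin{equation}
\frac{c\,n_0}{2-n_0\tau_{cor}}\le\kappa\le(1+C/u)\,n_0.
\end{equation}
Moreover, for each $\varepsilon>0$ there is $\delta>0$, independent of the process, such that the following hold for $u\ge1/\delta$.

(i) If $n_0\tau_{cor}>-\delta$, then $|\kappa/n_0-1|\le\varepsilon$.

(ii) If $\vartheta(T)\le1+\delta$ for all $T$, then the right-continuous FPT density satisfies
\begin{equation}\label{E:density}
\left|\ln\frac{\mathcal F(T)}{n_0e^{-n_0T}}\right|\le\varepsilon\,(1+n_0T)\qquad\text{for all }T>0.
\end{equation}
\end{corollary}

\textit{Proof.} The statements about $\kappa$ follow from Eq.~(\ref{E:upperstd}) and Theorems \ref{T:second} and \ref{T:Hertz}.

For (ii), scale time so that $\ell=T$, and put $P=e^{-S}$. By stationarity, $P(T)-P(T+h)$ is the probability of exceeding $x_b$ on $[-h,0)$ but not on $[0,T]$. This does not increase with $T$, and it is at most $n_0h$. Hence $\mathcal F=-P'$ is nonincreasing and $\mathcal F\le n_0$.

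Fix a small $\theta>0$. Theorem \ref{T:Hertz} provides $\delta$ such that $|S(T)-n_0T|\le\theta^2n_0T$ for all $T\ge1$. For $T\ge2$, compare $\mathcal F(T)$ with the difference quotients of $P$ over $[T,(1+\theta)T]$ and over $[(1-\theta)T,T]$. This gives
\[
(1-3\theta)\,e^{-(1+\theta)n_0T}\le\mathcal F(T)/n_0\le(1+2\theta)\,e^{-(1-2\theta)n_0T}.
\]
For $T\le2$ use $\mathcal F(2)\le\mathcal F(T)\le n_0$, and note that $n_0=n$ is small. Equation (\ref{E:density}) follows for small enough $\theta$ and $\delta$. $\square$

Two parameter sets of \cite{VSS} illustrate the criterion. Both have $u^2=8$ and $1/n_0=343$, and in both the relaxation time is much shorter than $1/n_0$. For $\gamma=0.8$ the reported $\tau_{cor}$ gives $\vartheta(\infty)\approx1.007$, and the Hertz approximation agreed with simulations. For $\gamma=0.08$ it gives $\vartheta(\infty)\approx2.26$, and the Hertz tail decayed too fast. This comparison is qualitative, since we have not computed $\delta(\varepsilon)$.

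\subsection{Reset to sharp initial conditions}

Now let all variables of Eq.~(\ref{E:model}), including the Ornstein--Uhlenbeck variable if present, be reset to fixed values at $t=0$, with $x(0)<x_b$. Then $x=x_d+x_+$, where $x_d$ is the noise-free trajectory and $x_+$ is the response to the noise after time zero. The stationary solution is $x_++x_-$, where $x_-$ is the response to the earlier noise and is independent of $x_+$. The quantities $\sigma$, $u$, $n_0$ and $\vartheta$ refer to the stationary solution.

Both $x_d$ and $x_-$ decay exponentially. For each $\delta>0$ we can therefore choose a finite transient time $T_0$ such that
\begin{equation}\label{E:T0}
\Prob\{x_-(t)-x_d(t)\le\delta\sigma/u\text{ for all }t\ge T_0\}\ge1-\delta.
\end{equation}

\begin{corollary}
For each $\varepsilon>0$ there is $\delta>0$, independent of the model parameters, with the following property. Suppose that $u\ge1/\delta$, that $\vartheta(T)\le1+\delta$ for all $T$, and that the reset process has $\Prob\{x(t)>x_b\}\le\delta$ for all $t$. Let $T_0$ satisfy Eq.~(\ref{E:T0}). Then the reset process obeys
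\begin{equation}\label{E:reset}
(1-\varepsilon)\,n_0(T-T_0)-\varepsilon\le S(T)\le(1+\varepsilon)\int_0^Tn_1(t)\,dt\qquad\text{for all }T>0.
\end{equation}
\end{corollary}

\textit{Proof.} The upper bound is Theorem \ref{T:upper}. For the lower bound, scale time as above and put $T'=T-T_0$. If $T'<1$, the left side is negative for small $\delta$, so let $T'\ge1$.

Let $S_{st}(v)$ be the stationary exponent for an interval of length $T'$ and the threshold $v\sigma$. Survival of the reset process, together with the independent event in Eq.~(\ref{E:T0}), keeps the stationary solution below $x_b+\delta\sigma/u$ on $[T_0,T]$. Therefore
\[
S(T)\ge S_{st}(u+\delta/u)+\ln(1-\delta).
\]
Gaussian measures are log-concave \cite{Prekopa}, so $S_{st}$ is convex. Hence
\[
S_{st}(u+\delta/u)\ge S_{st}(u)-\delta\,S_{st}(u-1/u).
\]
Equation (\ref{E:upperstd}) gives $S_{st}(u-1/u)\le Cn_0T'$, and Theorem \ref{T:Hertz} gives $S_{st}(u)\ge(1-\varepsilon/2)n_0T'$. The result follows for small $\delta$. $\square$

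Since $n_1(t)\to n_0$, the two sides of Eq.~(\ref{E:reset}) have nearly the same slope at long times. The proof applies unchanged to any stable linear system, of any dimension, that is driven by white noise and has a continuously differentiable output.

\section{Summary}

We have shown that, for differentiable Gaussian processes with constant mean and variance, the first two upcrossing densities control the exponential decay of the survival probability. For thresholds at least two standard deviations above the mean, the exponent is at least a universal multiple of $\Lambda/(1+\vartheta)$, and this order is optimal. For high thresholds it is at most $(1+\varepsilon)\Lambda$. If in addition the Fano factor is near one, it is at least $(1-\varepsilon)\Lambda$. These bounds hold for all times with $\ell\ge1$, uniformly over the covariance function. Thus a computation with $n_2$ alone suffices to justify the Hertz approximation, with no estimate of any higher term of the Wiener--Rice series.

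The criterion is sufficient, and we do not claim that it is necessary. The constants are universal but have not been evaluated. For a reset neuron, the lower bound in Eq.~(\ref{E:reset}) discards the transient, so it does not describe the individual early peaks of the FPT density.

\end{document}
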